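# When Are Copies of a Quantum State Equivalent to Classical Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to turn copies of an unknown state $\rho\in\mathbb C^{d\times d}$ into classical data, and how to turn that data back into copies. Fix $\eta>0$, suppose the spectrum of $\rho$ lies in $[\alpha,\beta]$, and let $G$ be a GUE matrix. For $n\ge C_\eta d/\alpha$, we give a measurement of $\rho^{\otimes n}$ whose outcome is distributed as $\rho+\sqrt{(1+\eta)\beta/n}\,G$. We also give a procedure that prepares $\rho^{\otimes n}$ from one sample of $\rho+\sqrt{(1-\eta)\alpha/n}\,G$. Both have exponentially small error. Thus, once $n\gtrsim d^2$, every statistical problem about well-conditioned states is a classical matrix denoising problem, up to a constant factor in the sample size. The threshold $d^2$ is optimal.

The same two statements hold with $(d+1)n$ outcomes of a fixed single-copy measurement in place of $n$ copies. So the factor $d$ that separates coherent from incoherent tomography is an exchange rate between the two kinds of data, and it applies in both directions. For states $\rho\succeq\alpha I$ with $d^{-3}\le\alpha\le 1/(2d)$, we show that $\Theta(n/\alpha)$ adaptive single-copy measurements are necessary and sufficient to rebuild $n\gtrsim d/\alpha$ copies.

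## 1 Introduction

Learning a $d$-dimensional state to trace distance $\varepsilon$ takes $\Theta(d^2/\varepsilon^2)$ copies with *coherent* measurements, which act jointly on all copies [HHJWY17, OW16]. With *incoherent* measurements, which act on one copy at a time, it takes $\Theta(d^3/\varepsilon^2)$. The upper bound is from [KRT17], and the lower bound against adaptive algorithms is due to Chen, Huang, Li, Liu and Sellke [CHLLS23]. They found the same factor $d$, up to logarithms, for learning in infidelity. It appears again in the best known algorithms for spectrum estimation [BST26].

Each of these results concerns one problem and one loss function. Together they suggest that a copy of $\rho$ is worth about $d$ measurement outcomes. We ask whether this is literally true. Given the outcomes of $O(nd)$ single-copy measurements, can one prepare a state that no test can tell apart from $\rho^{\otimes n}$? Given $n$ copies, can one generate $\Omega(nd)$ such outcomes? This is Le Cam's way of comparing statistical experiments, and a positive answer covers all problems at once.

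The obvious way to rebuild $n$ copies is to learn an estimate $\widehat\rho$ and prepare $\widehat\rho^{\otimes n}$. For this state to be close to $\rho^{\otimes n}$, the infidelity must be $O(1/n)$. That costs about $nd^2$ copies coherently and $nd^3$ incoherently. We show that for well-conditioned states both costs can be divided by $d^2$.

**Our Results.** Let $G$ be a GUE matrix with entries of unit variance. Throughout, $\eta>0$ is an arbitrarily small constant, and $C,c>0$ depend only on $\eta$.

**Theorem 1.1** (Informal, see Theorem 4.1).

* *(a) If $n\beta\ge Cd$, there is a measurement of $\rho^{\otimes n}$ whose outcome is within total variation $e^{-cn\beta}$ of $\rho+\sqrt{(1+\eta)\beta/n}\,G$, for every state $\rho\preceq\beta I$.*
* *(b) If $n\alpha\ge Cd$, there is a procedure that takes one sample of $\rho+\sqrt{(1-\eta)\alpha/n}\,G$ and outputs a state within trace distance $e^{-cn\alpha}$ of $\rho^{\otimes n}$, for every state $\rho\succeq\alpha I$.*

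Part (a) is a tomography algorithm whose error is Gaussian, with a law that does not depend on the state. It turns every algorithm for Gaussian matrix denoising into a quantum learning algorithm. Part (b) turns every lower bound for denoising into a lower bound against coherent measurements. Neither reduction uses any property of the loss function or of the class of states, beyond the bounds on the spectrum. The formal theorem allows any reference matrix in place of $\alpha I$ and $\beta I$.

Write $\kappa=\beta/\alpha$. Composing (a) and (b), one can measure $(1+\eta)\kappa n$ copies, store the result classically, and later recover $n$ copies. In between one can apply linear maps that are not quantum channels (Corollary 4.4). For incoherent measurements we obtain the following.

**Theorem 1.2** (Informal, see Corollary 6.3). *There is a fixed single-copy measurement with the following property. If $n\alpha\ge Cd$, then for all $\alpha I\preceq\rho\preceq\beta I$, up to error $e^{-cn\alpha}$:*

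* *$(1+\eta)\kappa(d+1)n$ of its outcomes suffice to prepare $n$ copies of $\rho$;*
* *$(1+\eta)\kappa n$ copies of $\rho$ suffice to generate $(d+1)n$ independent outcomes.*

Near the maximally mixed state, the exchange rate is therefore $d+1$ in both directions. Our last result says how the cost of rebuilding grows when $\rho$ has small eigenvalues.

**Theorem 1.3** (Informal, see Theorems 6.4 and 7.1). *Let $d^{-3}\le\alpha\le1/(2d)$ and $n\ge Cd/\alpha$. To prepare $n$ copies of an unknown $\rho\succeq\alpha I$ from the outcomes of adaptive incoherent measurements, $\Theta(n/\alpha)$ measurements are necessary and sufficient. For $\alpha<d^{-3}$, $\Omega(nd^3)$ are necessary.*

The last bound is matched up to logarithms by the obvious method, run with the adaptive infidelity algorithm of [CHLLS23]. Proposition 7.2 shows that the sample size threshold is also necessary: for $n\ll d^2$, no classical record of $O(n)$ copies suffices to rebuild $n$ copies, even when $\kappa=3$.

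**Our Techniques.** We first prove two exact identities. They convert a Poisson number of copies into the matrix $n\rho-W$, where $W$ is an isotropic Wishart matrix, and back again. The preparation step is simple: take independent copies of the noisy estimate, add antisymmetric states, and shuffle.

We then exchange Wishart noise for Gaussian noise. A central limit theorem is too weak here. Already in the real case, a Wishart matrix with $m$ degrees of freedom is close to Gaussian in total variation only for $m\gg d^3$ [BDER16], whereas we have $m\asymp d$. We show that each kind of noise can nevertheless be turned into the other by *adding* a suitable independent matrix.

**Comparison to Prior Work.** The closest earlier result is quantum local asymptotic normality, due to Guţă and Kahn [GK06, KG09]. It fixes $d$ and a state with distinct eigenvalues, and lets $n\to\infty$. On a shrinking neighborhood of that state, it shows that $\rho^{\otimes n}$ is equivalent to a quantum Gaussian model. The covariances in Theorem 4.1 correspond to the Husimi and Glauber functions of that model, so they are what this theory predicts. Its conclusion is stronger in that no copies are lost. Ours holds from the optimal sample size on, needs no eigenvalue gaps or localization, and has exponentially small error. Measure-and-prepare conversion of many copies has been studied for qubits [GBA10, KM26].

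Pelecanos, Spilecki and Wright [PSW25] gave a sample-optimal unbiased estimator with controlled second moments; see also [PSTW25]. Theorem 1.1(a) prescribes the whole law of the error. We know of no earlier analogue of part (b) in growing dimension.

**Additional Related Work.** For classical Poisson and Gaussian experiments, equivalence theorems go back to [Nus96, BCLZ04]. Taking the trace of our first identity at a scalar matrix recovers a relation between random words and the Laguerre ensemble, due to Tracy and Widom [TW01]. Our noise exchange is a finite-dimensional relative of the failure of Cramér's theorem in free probability [BV95]. Its proof uses the law of matrix corners [Bar01] and the outliers of a deformed GUE [Péc06]. Tomography with measurements on a bounded number of copies is treated in [CLL24, KLMR26, NZ26].

## 2 Technical Overview

**Notation.** We write $\|\cdot\|$ for the operator norm and $\Delta(x)=\prod_{i<j}(x_i-x_j)$. Eigenvalues are listed in decreasing order. Trace distance is half the trace norm. The constants $C,c$ may change from line to line.

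Let $\xi_\rho$ and $\xi'_\rho$ be families of quantum states or random variables. We write $\xi_\rho\xrightarrow{\delta}\xi'_\rho$ on a set of states if one channel, independent of $\rho$, maps $\xi_\rho$ to within trace distance $\delta$ of $\xi'_\rho$ for every $\rho$ in the set. For classical outputs this distance is total variation. For classical inputs the output state is averaged over the input. Errors add under composition.

### 2.1 Preliminaries

**Measurements.** An incoherent algorithm measures its copies one at a time, and may choose each POVM based on earlier outcomes. We may take all its POVM elements to have rank one.

**Representations.** For nonincreasing $\lambda\in\mathbb Z^d$, let $\pi_\lambda$ be the irreducible rational representation of $GL_d$ with highest weight $\lambda$. It acts on a space $V_\lambda$, and $\pi_\lambda(A^\dagger)=\pi_\lambda(A)^\dagger$. Adding $D$ to every entry gives $\pi_{\lambda+D}=\det^D\pi_\lambda$. The dual $A\mapsto\pi_\lambda(A^{-1})^\top$ has highest weight $\lambda^*=(-\lambda_d,\dots,-\lambda_1)$.

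By Schur–Weyl duality, $(\mathbb C^d)^{\otimes k}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$ over partitions $\lambda$ of $k$ with at most $d$ rows, and $A^{\otimes k}=\bigoplus_\lambda\pi_\lambda(A)\otimes I$. Put
$$H_\lambda=\frac{|\lambda|!}{\dim S_\lambda},\qquad \Gamma_\lambda(a)=\prod_{i=1}^d\Gamma(a+\lambda_i-i+1),\qquad q_\lambda(m)=\prod_{i=1}^d\prod_{j=1}^{\lambda_i}(m+i-j).$$

**Fact 2.1** (Frobenius formula; dual Cauchy identity with the hook-content formula [Mac95, Ch. I]). *For every partition $\lambda$ and integer $m\ge0$,*
$$H_\lambda=\frac{\Gamma_\lambda(d)}{\prod_{i<j}(\lambda_i-\lambda_j+j-i)},\qquad \det(I+A)^m=\sum_{\lambda:\,\lambda_1\le m}\frac{q_\lambda(m)}{H_\lambda}\operatorname{tr}\pi_\lambda(A).$$

**Fact 2.2** (Matrix gamma integral [FK94, Ch. VII]). *With a suitable normalization of Lebesgue measure on Hermitian matrices, whenever $a+\lambda_d>d-1$,*
$$\int_{Y\succ0}e^{-\operatorname{tr}Y}\det(Y)^{a-d}\pi_\lambda(Y)\,dY=\Gamma_\lambda(a)\,I.$$

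The integral is a scalar by Schur's lemma, and the cited formula is its value on a highest weight vector.

**Random matrices.** A GUE matrix has density proportional to $e^{-\operatorname{tr}G^2/2}$ on Hermitian matrices. Let $g_1,g_2,\dots$ be independent standard complex Gaussian vectors in $\mathbb C^d$. The Wishart law $\mathrm{Wis}(D)$ is that of $\sum_{l\le D}g_lg_l^\dagger$. For $D\ge d$ it has density $w_D(Y)=e^{-\operatorname{tr}Y}\det(Y)^{D-d}/\Gamma_0(D)$ on $Y\succ0$.

**Fact 2.3** (See [AS17, Ch. 6] and [Ver18, Ch. 4]). *A $k\times k$ GUE matrix has $\|G\|\le2\sqrt k+u$ with probability at least $1-2e^{-u^2/2}$. For weights $a_1,\dots,a_m\in[0,1]$, with probability at least $1-2e^{-u}$,*
$$\Big\|\sum_l a_l(g_lg_l^\dagger-I)\Big\|=O\big(\sqrt{m(d+u)}+d+u\big).$$

**Poisson states.** For $R\succeq0$, define
$$\omega_R=e^{-\operatorname{tr}R}\bigoplus_{k\ge0}\frac{R^{\otimes k}}{k!}.$$
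Thus $\omega_{n\rho}$ consists of $\mathrm{Poi}(n)$ copies of $\rho$. For $d=1$, $\omega_R$ is a Poisson variable with mean $R$. After tracing out $S_\lambda$, the $\lambda$ block of $\omega_R$ is $e^{-\operatorname{tr}R}\pi_\lambda(R)/H_\lambda$.

Suppose $\tau=\bigoplus_k\tau_k$ is trace class and each $\tau_k$ commutes with permutations. By Schur–Weyl duality, $\tau$ is determined by its *generating function* $U\mapsto\sum_k\operatorname{tr}(\tau_kU^{\otimes k})$ on unitaries. The *shuffle* $\tau*\tau'$ places the two collections of registers side by side and permutes them uniformly at random. It is bilinear, preserves positivity, and multiplies generating functions.

The generating function of $\omega_R$ is $e^{\operatorname{tr}R(U-I)}$, so
$$\omega_R*\omega_{R'}=\omega_{R+R'}.\tag{1}$$
The *singlet* $\chi$ is the antisymmetric state of $d$ registers. Its generating function is $\det U$.

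### 2.2 From Copies to Wishart Noise and Back

Take $d=1$, and view $k\sim\mathrm{Poi}(R)$ as the number of arrivals of a unit-rate Poisson process by time $R$. Let $W\sim\mathrm{Gamma}(D)$ be the time of the $D$-th arrival. If $W>R$, the remaining wait $W-R$ is $\mathrm{Gamma}(D-k)$, and can be sampled from $k$ alone. If $W<R$, then $k=D+\mathrm{Poi}(R-W)$, and can be sampled from $R-W$ alone.

There is no such process in matrix time, but both conclusions survive. The singlet plays the role of one arrival. Indeed, $\mathbb E\,e^{-\operatorname{tr}W(U-I)}=\det(U)^{-D}$ for $W\sim\mathrm{Wis}(D)$ and $U$ near $I$, and $D$ singlets cancel this factor. Section 3 proves exact statements that account for the constraints $W\succ R$ and $W\preceq R$.

### 2.3 Exchanging the Noise

For $m\gg d$, a $\mathrm{Wis}(m)$ matrix is close to $mI$ and its entries have variance $m$. So we can measure with $m$ slightly above $n\beta$, and prepare with $m$ slightly below $n\alpha$. To compare these models with each other, and with single-copy data, we make the noise Gaussian.

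Consider a randomly rotated matrix of size $d+m$ whose top $d$ eigenvalues are well separated from the rest. Its $d\times d$ corner behaves like a matrix with those $d$ eigenvalues, minus $m$ rank-one terms. We apply this to a GUE matrix whose corner has been shifted. Conditioning on the spectrum then writes a Gaussian matrix as an independent matrix minus a Wishart matrix. Shifting the corner by a Wishart matrix gives the opposite conversion.

## 3 Two Exact Identities

Throughout this section $D\ge d$ is an integer and $W\sim\mathrm{Wis}(D)$.

**Lemma 3.1.** *There is a measurement whose outcome on $\omega_R$ is within total variation $\mathbb P[W\not\succ R]$ of $W-R$, for every $R\succeq0$.*

*Proof.* Let $m=D-d$. For $Y\succ0$ define the positive operator
$$Q_Y=w_D(Y)\bigoplus_{\lambda:\,\lambda_1\le m}q_\lambda(m)\,\pi_\lambda(Y^{-1})\otimes I_{S_\lambda}.$$
When $\lambda_1\le m$, Fact 2.2 applies to $\lambda^*$ with $a=D$. It gives
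$$\int w_D(Y)\pi_\lambda(Y^{-1})\,dY=\frac{\Gamma_{\lambda^*}(D)}{\Gamma_0(D)}I=\prod_{i=1}^d\frac{\Gamma(m+i-\lambda_i)}{\Gamma(m+i)}\,I=\frac{I}{q_\lambda(m)}.$$
So $\int Q_Y\,dY$ is the projection onto the blocks with $\lambda_1\le m$. Adding one failure outcome makes $\{Q_Y\}$ a POVM. By Fact 2.1,
$$\operatorname{tr}(Q_Y\omega_R)=w_D(Y)e^{-\operatorname{tr}R}\det(I+Y^{-1}R)^m=w_D(Y+R).$$
This is the density of $W-R$ at $Y$. The two laws thus agree on $\{Y\succ0\}$, which has probability $\mathbb P[W\succ R]$. ∎

**Lemma 3.2.** *For every $R\succ0$, the operator $\chi^{*D}*\mathbb E\big[\omega_{R-W}\mathbf 1\{W\preceq R\}\big]$ equals the restriction of $\omega_R$ to the blocks with $\lambda_d\ge D$. In particular, it is at most $\omega_R$.*

*Proof.* For a partition $\lambda$, let
$$J_\lambda(R)=\int_{0\prec Y\prec R}w_D(R-Y)\,e^{-\operatorname{tr}Y}\pi_\lambda(Y)\,dY.$$
Substitute $Y=R^{1/2}BR^{1/2}$, which has Jacobian $\det(R)^d$. The integral $\int_{0\prec B\prec I}\det(I-B)^{D-d}\pi_\lambda(B)\,dB$ is a scalar by Schur's lemma. Hence, for a constant $c_\lambda$,
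$$J_\lambda(R)=c_\lambda e^{-\operatorname{tr}R}\det(R)^D\pi_\lambda(R)=c_\lambda e^{-\operatorname{tr}R}\pi_{\lambda+D}(R).$$
Integrate both sides over $R\succ0$. Since $w_D$ integrates to one, Fact 2.2 gives $\Gamma_\lambda(d)=c_\lambda\Gamma_{\lambda+D}(d)$. The denominator in the Frobenius formula is the same for $\lambda$ and $\lambda+D$, so $c_\lambda=H_\lambda/H_{\lambda+D}$.

The operator in the statement therefore has generating function
$$\det(U)^D\sum_\lambda\frac{\operatorname{tr}(\pi_\lambda(U)J_\lambda(R))}{H_\lambda}=e^{-\operatorname{tr}R}\sum_\lambda\frac{\operatorname{tr}\pi_{\lambda+D}(UR)}{H_{\lambda+D}}.$$
This is the generating function of the stated restriction. ∎

## 4 Comparing Copies with a Gaussian Matrix

Let $\sigma\succ0$ be a known matrix, not necessarily of trace one. We work in a basis where $\sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d)$. Let $G_\sigma^{\max}$ be a GUE matrix with its $(i,j)$ entry multiplied by $\sqrt{\max(\sigma_i,\sigma_j)}$. Define $G_\sigma^{\min}$ in the same way using the minimum. Our main theorem is the following.

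**Theorem 4.1.** *For every $\eta\in(0,1/2]$ there are $C,c>0$ such that the following holds. Suppose $\sigma_d\le1$ and $n\sigma_d\ge Cd$, and let $\delta=e^{-cn\sigma_d}$. Then*

* *(a) $\rho^{\otimes n}\xrightarrow{\delta}\rho+\sqrt{(1+\eta)/n}\;G_\sigma^{\max}$ on the states $\rho\preceq\sigma$;*
* *(b) $\rho+\sqrt{(1-\eta)/n}\;G_\sigma^{\min}\xrightarrow{\delta}\rho^{\otimes n}$ on the states $\rho\succeq\sigma$.*

Theorem 1.1 is the case $\sigma=\beta I$ or $\sigma=\alpha I$. Its leading constants cannot be improved when $d\ge3$ and $\alpha<1/d<\beta\le1/2$. To see this, take a diagonal state in the interior of the class with two eigenvalues equal to $p$, and shift them by $\pm n^{-1/2}$. As $n\to\infty$, testing for this shift is exactly as hard as in Gaussian noise of variance $p/n$. Now let $p$ approach $\beta$ or $\alpha$.

The proof needs the following lemma, which we prove in Section 5.

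**Lemma 4.2.** *For every $\eta\in(0,1/2]$ there are $C,c>0$ such that, for all $d\ge1$ and all integers $m\ge Cd$:*

* *(a) Let $t=(1+\eta)m$ and $W\sim\mathrm{Wis}(m)$. There is a random Hermitian $Z$, independent of $W$, such that $Z-W$ is within total variation $e^{-cm}$ of $\sqrt t\,G$.*
* *(b) Let $t=m/(1+\eta)$. There is a random Hermitian $Z$, independent of $G$, such that $Z+\sqrt t\,G$ is within total variation $e^{-cm}$ of $\mathrm{Wis}(m+d)$.*

We first prove the theorem for Poisson states. The case $d=1$ will be used again in Section 6.

**Proposition 4.3.** *Let $d\ge1$ and $S=\operatorname{diag}(s_1\ge\dots\ge s_d)$ with $s_d\ge Cd$. Let $\delta=e^{-cs_d}$. Then*

* *(a) $\omega_R\xrightarrow{\delta}R+\sqrt{1+\eta}\,G_S^{\max}$ on $0\preceq R\preceq S$;*
* *(b) $R+\sqrt{1-\eta}\,G_S^{\min}\xrightarrow{\delta}\omega_R$ on $R\succeq S$.*

*Proof.* We can raise the variance of any entry by adding independent Gaussian noise. It also suffices to prove the claims for small $\eta$, with $1\pm O(\eta)$ in place of $1\pm\eta$. So we may round each $s_i$ to the form $s_d(1+\eta)^k$, upward in (a) and downward in (b).

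Let $\Pi_k$ project onto the coordinates with $s_i\ge s_d(1+\eta)^k$. Let $r_k$ be its rank, and keep only those $k\ge0$ with $r_k>0$. Put $\mu_0=s_d$ and $\mu_k=\eta s_d(1+\eta)^{k-1}$ for $k\ge1$. Then
$$S=\sum_k\mu_k\Pi_k,\qquad \sum_{k:\ i,j\le r_k}\mu_k=\min(s_i,s_j).\tag{2}$$
Each layer $k$ will contribute error $e^{-c\mu_k}$. These errors sum to at most $e^{-c's_d}$, because the $\mu_k$ grow geometrically. Below, $G_k$, $W_k$ and $Z_k$ act on the range of $\Pi_k$, and different layers are independent.

(a) Let $L_k=\sqrt{\mu_k}\,\Pi_kS^{-1/2}$, so that $\sum_kL_k^2=I$. Apply the instrument with Kraus operators $L_k$ to every register, and group the registers by outcome. By Poisson splitting, the result is $\bigotimes_k\omega_{R_k}$, where $R_k=L_kRL_k\preceq\mu_k\Pi_k$.

Apply Lemma 3.1 to the $k$-th factor with $D=\lceil(1+\eta)\mu_k\rceil$. By Fact 2.3, this yields $W_k-R_k$ up to error $e^{-c\mu_k}$. Subtract it from the matrix $Z_k$ of Lemma 4.2(a), and add noise, to obtain
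$$Y_k=R_k+\sqrt{(1+4\eta)\mu_k}\,G_k.$$
By (2), the $(i,j)$ entry of $\sum_kY_k$ has mean $R_{ij}\min(s_i,s_j)/\sqrt{s_is_j}$ and variance $(1+4\eta)\min(s_i,s_j)$. Multiplying this entry by $\sqrt{\max(s_i,s_j)/\min(s_i,s_j)}$ gives $R+\sqrt{1+4\eta}\,G_S^{\max}$.

(b) Let $D_k=\lfloor(1-\eta)\mu_k\rfloor$ and $t_k=(D_k-r_k)/(1+\eta)\ge(1-3\eta)\mu_k$. By (2), adding noise turns $R+\sqrt{1-3\eta}\,G_S^{\min}$ into a matrix with the law of $R-\sum_k\sqrt{t_k}\,G_k$. Subtract the matrices $Z_k$ of Lemma 4.2(b). Up to the allowed error, we now hold
$$Y=R-\sum_kW_k,\qquad W_k\sim\mathrm{Wis}(D_k).$$
If $Y\succeq0$, prepare $\omega_Y$ and shuffle in $D_k$ singlets of the range of $\Pi_k$, for each $k$. Otherwise output any state.

Consider the event that $W_k\preceq\mu_k\Pi_k$ for all $k$. By Fact 2.3 it has probability at least $1-e^{-cs_d}$. On this event, (1) shows that $\omega_Y$ is the shuffle of $\omega_{R-S}$ with all the states $\omega_{\mu_k\Pi_k-W_k}$.

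Let $\xi$ be the contribution of this event to the average output. By independence we may apply Lemma 3.2 to each layer separately. So $\xi$ is at most the shuffle of $\omega_{R-S}$ with all the $\omega_{\mu_k\Pi_k}$, which is $\omega_R$. The output and $\omega_R$ both dominate $\xi$, so their trace distance is at most $1-\operatorname{tr}\xi\le e^{-cs_d}$. ∎

*Proof of Theorem 4.1.* By Poisson tail bounds, discarding copies gives
$$\omega_{(1+\eta)n\rho}\xrightarrow{e^{-cn}}\rho^{\otimes n}\xrightarrow{e^{-cn}}\omega_{(1-\eta)n\rho}.$$
Apply Proposition 4.3 with $S=(1-\eta)n\sigma$ for (a) and $S=(1+\eta)n\sigma$ for (b). Rescale the classical matrix, and replace $\eta$ by a small multiple of itself. ∎

**Corollary 4.4.** *Let $0<\alpha\le\beta\le1$ and $n\alpha\ge Cd$. Let $\Phi$ be a real-linear map on Hermitian matrices with $\|\Phi(A)\|_F\le\Lambda\|A\|_F$, where $\Lambda\ge1$. One can measure $\lceil(1+\eta)\Lambda^2(\beta/\alpha)n\rceil$ copies of $\rho$, and then prepare $\Phi(\rho)^{\otimes n}$ from the classical outcome with error $e^{-cn\alpha}$. This holds whenever $\rho\preceq\beta I$ and $\Phi(\rho)$ is a state with $\Phi(\rho)\succeq\alpha I$.*

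*Proof.* Apply Theorem 4.1(a) and then $\Phi$. The noise $\Phi(G)$ has covariance at most that of $\Lambda G$, so adding independent Gaussian noise makes it isotropic. Now apply Theorem 4.1(b), and rescale $\eta$. ∎

For example, the identity, the transpose and any partial transpose have $\Lambda=1$. The inverse of depolarizing noise of strength $p$ has $\Lambda=1/(1-p)$.

## 5 Exchanging Wishart and Gaussian Noise: Proof of Lemma 4.2

A *random rotation* of a real vector $z$ is the matrix $U\operatorname{diag}(z)U^\dagger$ with $U$ Haar unitary. We use two standard formulas.

**Fact 5.1.** *Suppose $z\in\mathbb R^k$ is strictly decreasing.*

* *(i) The top-left $(k-1)\times(k-1)$ corner of a random rotation of $z$ is unitarily invariant. Its spectrum $y$ has density $(k-1)!\,\Delta(y)/\Delta(z)$ on $z_1>y_1>z_2>\dots>y_{k-1}>z_k$.*
* *(ii) Let $X$ be Hermitian with spectrum $z$. Under Lebesgue measure on $b\in\mathbb C^k$, the spectrum $y$ of $X-bb^\dagger$ has density $\pi^k\Delta(y)/\Delta(z)$ on $z_1>y_1>\dots>z_k>y_k$.*

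Part (i) is from [Bar01]. For (ii), work in an eigenbasis of $X$. The characteristic polynomial gives $|b_i|^2=\prod_j(z_i-y_j)/\prod_{j\ne i}(z_i-z_j)$. By the Cauchy determinant, the Jacobian of $y\mapsto(|b_i|^2)_i$ is $\Delta(y)/\Delta(z)$.

**Lemma 5.2.** *Let $z=(x,h)\in\mathbb R^d\times\mathbb R^m$ be strictly decreasing, and let $A$ be the $d\times d$ corner of a random rotation of $z$. Let $X$ and $K$ be independent random rotations of $x$ and $h$, and let $K_j$ be the $j\times j$ corner of $K$. For $b_1,\dots,b_m\in\mathbb C^d$, let $\mathcal E$ be the event*
$$\lambda_{\min}\Big(X-\sum_{l=j}^mb_lb_l^\dagger\Big)\ge\lambda_{\max}(K_j)\quad\text{for all }1\le j\le m.$$
*There is a constant $c(z)>0$ such that, for all measurable $f\ge0$,*
$$\mathbb Ef(A)=c(z)\int\mathbb E\Big[f\Big(X-\sum_{l=1}^mb_lb_l^\dagger\Big)\mathbf 1_{\mathcal E}\Big]\,db_1\cdots db_m.$$

*Proof.* Both sides define unitarily invariant measures, so it suffices to compare spectra. Let $z^{(j)}$ be the spectrum of the corner of size $d+j$. Thus $z^{(m)}=z$, and $z^{(0)}$ is the spectrum of $A$. By Fact 5.1(i), the joint density of $z^{(m-1)},\dots,z^{(0)}$ is proportional to $\Delta(z^{(0)})$ on the set where consecutive rows interlace.

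Split $z^{(j)}=(x^{(j)},h^{(j)})\in\mathbb R^d\times\mathbb R^j$. The interlacing conditions fall into three groups:

1. $x^{(j-1)}$ interlaces $x^{(j)}$ as in Fact 5.1(ii);
2. $h^{(j-1)}$ interlaces $h^{(j)}$ as in Fact 5.1(i);
3. $x_d^{(j-1)}\ge h_1^{(j)}$.

On the right side, let $x^{(j-1)}$ be the spectrum of $X-\sum_{l\ge j}b_lb_l^\dagger$, and let $h^{(j)}$ be the spectrum of $K_j$. By Fact 5.1(ii), the $x^{(j)}$ have density proportional to $\Delta(x^{(0)})$ on the first group of conditions. By Fact 5.1(i), the $h^{(j)}$ are uniform on the second group. The third group is $\mathcal E$. So the two joint densities are proportional. ∎

*Proof of Lemma 4.2.* Let $\Theta=tI_d$ in case (a), and let $\Theta\sim\mathrm{Wis}(m+d)$ in case (b). With an independent GUE matrix $G'$ of size $d+m$, set
$$M=\begin{pmatrix}\Theta&0\\0&0\end{pmatrix}+\sqrt t\,G'=\begin{pmatrix}A&B\\B^\dagger&F\end{pmatrix}.$$
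Let $z=(x,h)$ be its spectrum. Let $X$ and $K$ be random rotations of $x$ and $h$, using fresh Haar unitaries. In both cases we take
$$Z=X-tI.$$

*Step 1: case (a).* The density of $M$ is proportional to $e^{-\operatorname{tr}M^2/2t}e^{\operatorname{tr}A}$. Given $z$, the law of $A$ is therefore the law in Lemma 5.2, reweighted by $e^{\operatorname{tr}A}$. On the right side of that lemma, this weight is $e^{\operatorname{tr}X}\prod_le^{-\|b_l\|^2}$, and $\operatorname{tr}X$ is fixed by $z$.

So take $b_l=g_l$ to be fresh standard Gaussians, and let $W=\sum_lg_lg_l^\dagger$. Given $z$, the matrix $A$ has the law of $X-W$ conditioned on $\mathcal E$. Averaging over $z$, the total variation between $A=tI+\sqrt t\,G$ and $X-W$ is at most $\mathbb P[\mathcal E^c]$.

*Step 2: case (b).* The joint density of $(\Theta,M)$ is proportional to
$$\mathbf 1\{\Theta\succ0\}\det(\Theta)^m\exp\Big(-\operatorname{tr}\Theta-\frac{\operatorname{tr}\Theta^2}{2t}+\frac{\operatorname{tr}\Theta A}{t}\Big)\,e^{-\operatorname{tr}M^2/2t}.$$
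Condition on $z$, apply Lemma 5.2, and complete the square. The term $\operatorname{tr}(X-tI)^2$ is fixed by $z$. So the conditional density of $\Theta$ is proportional to
$$\mathbf 1\{\Theta\succ0\}\int\mathbb E\Big[e^{-\operatorname{tr}(\Theta-X+tI)^2/2t}\;\mathbf 1_{\mathcal E}\Big]\prod_{l=1}^m\det(\Theta)\,e^{-b_l^\dagger\Theta b_l/t}\,db_l.$$
Up to a constant, each factor in the product is the Gaussian density with covariance $t\Theta^{-1}$.

So let $\Theta'=Z+\sqrt t\,G$ for a fresh $G$. When $\Theta'\succ0$, take $b_l=\sqrt t\,\Theta'^{-1/2}g_l$. Given $z$, the matrix $\Theta$ has the law of $\Theta'$ conditioned on $\{\Theta'\succ0\}\cap\mathcal E$. The total variation between $\Theta$ and $\Theta'$ is at most the probability that this event fails.

*Step 3: the conditioning is negligible.* Let $\theta=t$ in case (a) and $\theta=m$ in case (b). In both cases $\theta\ge m$, $\theta^2=(1+\eta)tm$, and $\theta+tm/\theta=t+m$. Put $\gamma=(1-(1+\eta)^{-1/2})^2$ and $\epsilon=\gamma/20$. For $j\le m$,
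$$t+m-\frac t\theta(m-j)-2\sqrt{tj}=\frac{(\theta-\sqrt{tj})^2}{\theta}\ge\gamma m.\tag{3}$$
We claim that for $m\ge Cd$, the following bounds hold for all $j\le m$ with probability $1-e^{-cm}$:
$$\lambda_{\max}(K_j)\le2\sqrt{tj}+\epsilon m,\qquad x_d\ge t+m-\epsilon m,\qquad \Big\|\sum_{l\ge j}b_lb_l^\dagger\Big\|\le\frac t\theta(m-j)+6\epsilon m.\tag{4}$$
By (3), they imply $\mathcal E$. Each estimate below fails with probability at most $e^{-cm}$, and there are $O(m)$ of them.

For the first bound, Cauchy interlacing gives $h_i\le\lambda_i(F)$. Hence $K$ is at most the matrix obtained by rotating the spectrum of $F$ with the same unitary. That matrix is $\sqrt t$ times a GUE matrix, and so are its corners. Now apply Fact 2.3.

For the second bound, let $x_*=t+m-\epsilon m$. Fact 2.3 gives $\|F\|\le2\sqrt{tm}+\epsilon m$, which is less than $x_*$ by (3). By the Schur complement, $M-x_*I$ has $d$ positive eigenvalues if
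$$A-x_*I+B(x_*I-F)^{-1}B^\dagger\succ0.\tag{5}$$
Let $T=((t+m)I-F)^{-1}$. Then $T\preceq(x_*I-F)^{-1}$ and $\|tT\|=O_\eta(1)$.

The semicircle law of variance $tm$ has Stieltjes transform $1/\theta$ at $\theta+tm/\theta$. The ratio $t/m$ depends only on $\eta$, and $t+m$ lies at distance $\Omega_\eta(m)$ from the spectrum of $F$. So Wigner's theorem and concentration of Lipschitz spectral statistics [AGZ10, Ch. 2] give $t\operatorname{tr}T\ge tm/\theta-\epsilon m/4$ for $m\ge C$.

The block $B$ is independent of $F$, with independent complex Gaussian entries of variance $t$. Fact 2.3 thus gives $BTB^\dagger\succeq(t\operatorname{tr}T-\epsilon m/4)I$. It also gives $A\succeq(\theta-\epsilon m/4)I$ in both cases. Adding these three estimates proves (5).

For the third bound, Fact 2.3 gives $\|\sum_{l\ge j}g_lg_l^\dagger\|\le m-j+\epsilon m$. This settles case (a). In case (b), the second bound and $\|\sqrt t\,G\|\le\epsilon m$ give $\Theta'\succeq(1-2\epsilon)mI\succ0$. Therefore
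$$\Big\|\sum_{l\ge j}b_lb_l^\dagger\Big\|\le\frac{t(m-j+\epsilon m)}{(1-2\epsilon)m}\le\frac tm(m-j)+6\epsilon m.$$
This proves (4) and the lemma. ∎

## 6 Incoherent Measurements

**Definition 6.1.** A POVM $\mathcal P=\{P_y\}$ on $\mathbb C^d$ is a *small design* if $\operatorname{tr}P_y\ge1/(6d)$ for all $y$, and for all Hermitian $A$,
$$(d+1)\sum_y\frac{\operatorname{tr}(P_yA)^2}{\operatorname{tr}P_y}=\|A\|_F^2+(\operatorname{tr}A)^2.$$

Measuring in a random member of a complete set of mutually unbiased bases is an example. A standard variant [WF89, BH16] works for every $d\ge2$. Take an odd prime $p\in[d,2d]$, and let $v_{ab}=\sum_{j=1}^de^{2\pi i(aj+bj^2)/p}e_j$ for $a,b\in\mathbb Z_p$. Use the elements $\frac{d}{(d+1)p^2}v_{ab}v_{ab}^\dagger$ and $\frac1{d+1}e_je_j^\dagger$. The identity follows from Parseval's formula, since $(k-j,k^2-j^2)\bmod p$ determines $(j,k)$ when $j\ne k$.

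Write $\mathcal P(\rho)^N$ for $N$ independent outcomes of measuring $\rho$ with $\mathcal P$.

**Theorem 6.2.** *For any small design and $\alpha,\beta\in(0,1]$, both parts of Theorem 1.1 hold with $\mathcal P(\rho)^{(d+1)n}$ in place of $\rho^{\otimes n}$.*

*Proof.* Let $LA$ be the vector with entries $\operatorname{tr}(P_yA)\sqrt{(d+1)/\operatorname{tr}P_y}$. The map $L$ is an isometry on traceless Hermitian matrices, and $\operatorname{tr}\rho=1$ is known. So for a standard real Gaussian vector $g$, the observations $\rho+sG$ and $L\rho+sg$ can be converted into each other exactly. One subtracts the known part, projects, applies the isometry or its inverse, and adds fresh noise on the orthogonal complement.

As in the proof of Theorem 4.1, we may work with $\mathrm{Poi}(N)$ outcomes. Here $N=(1-\eta)(d+1)n$ in (a) and $N=(1+\eta)(d+1)n$ in (b). The sequence of outcomes is equivalent to the counts, which are independent Poisson variables with means $N\operatorname{tr}(P_y\rho)$.

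In (a), these means are at most $N\beta\operatorname{tr}P_y$, and this bound is at least $n\beta/12$. Apply Proposition 4.3(a) in dimension one to each count. It produces a Gaussian with the same mean and variance $(1+\eta)N\beta\operatorname{tr}P_y$. After rescaling we hold $L\rho+sg$, with $s^2=(1+\eta)(d+1)\beta/N$. There are at most $6d^2$ counts, so the error is at most $6d^2e^{-cn\beta}\le e^{-c'n\beta}$.

In (b), the means are at least $N\alpha\operatorname{tr}P_y$. Run the same steps backward, using Proposition 4.3(b). Finally, rescale $\eta$. ∎

Composing Theorems 4.1 and 6.2 gives the exchange rate.

**Corollary 6.3.** *Let $0<\alpha\le\beta\le1$ and $n\alpha\ge Cd$. Put $n'=\lceil(1+\eta)(\beta/\alpha)n\rceil$ and $\delta=e^{-cn\alpha}$. On the states $\alpha I\preceq\rho\preceq\beta I$,*
$$\mathcal P(\rho)^{(d+1)n'}\xrightarrow{\delta}\rho^{\otimes n}\qquad\text{and}\qquad\rho^{\otimes n'}\xrightarrow{\delta}\mathcal P(\rho)^{(d+1)n}.$$

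One adaptive choice of basis removes the need for an upper bound on the spectrum.

**Theorem 6.4.** *There are absolute constants $C,c>0$ such that the following holds for $n\alpha\ge Cd$. From $O(n/\alpha)$ incoherent measurements, made in two rounds, one can prepare $\rho^{\otimes n}$ with error $e^{-cn\alpha}$ for every state $\rho\succeq\alpha I$.*

*Proof.* Let $N=\lceil32n/\alpha\rceil$. Since $\alpha\le1/d$, we have $N/d^2\ge n\alpha\ge Cd$.

In the first round, measure $N$ copies with the uniform POVM. The usual linear estimator $\widehat\rho$ is Hermitian with trace one. For $d+u\le N$, it satisfies $\|\widehat\rho-\rho\|=O(\sqrt{(d+u)/N})$ with probability $1-e^{-u}$ [CHLLS23, Section 5]. So $\|\widehat\rho-\rho\|\le1/d$ except with probability $e^{-cN/d^2}$. Pass to the Fourier transform of an eigenbasis of $\widehat\rho$. In this basis $\widehat\rho_{jj}=1/d$, and hence $\rho_{jj}\le2/d$.

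In the second round, measure $\mathrm{Poi}(N)$ copies, aborting if this number exceeds $2N$. Use the POVM
$$\tfrac1de_je_j^\dagger,\qquad\tfrac1{4d}(e_j+\zeta e_k)(e_j+\zeta e_k)^\dagger\quad(j<k,\ \zeta\in\{\pm1,\pm i\}).$$
The counts are independent, with means $N\rho_{jj}/d$ and $\frac N{4d}(\rho_{jj}+\rho_{kk}+2\operatorname{Re}\zeta\rho_{jk})$. Each mean is at most $2N/d^2$. Proposition 4.3(a) in dimension one converts each count to a Gaussian of variance $4N/d^2$.

Subtracting the values for $\zeta$ and $-\zeta$ and rescaling gives the real and imaginary parts of $\rho_{jk}$, with independent noise of variance $8/N$. The diagonal entries have noise of variance $4/N$. After adding noise to the diagonal, we hold $\rho+\sqrt{16/N}\,G$. Since $16/N\le\alpha/(2n)$, Theorem 4.1(b) applies with $\eta=1/2$. ∎

Depolarizing noise of strength $p$ makes every state at least $(p/d)I$. So any procedure that acts on $n\ge Cd^2/p$ such noisy copies can be simulated from $O(nd/p)$ single-copy measurements, whatever the original state.

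## 7 Proof of Lower Bounds

For a $d\times d$ matrix $A$, let $J(A)$ be the sum of its actions on each of $n$ registers.

### 7.1 Small Eigenvalues

**Theorem 7.1.** *There are absolute constants $C,c>0$ such that the following holds for $d\ge C$, $n\ge Cd^2$ and $0<\alpha\le1/(2d)$. Suppose an algorithm makes $N$ adaptive incoherent measurements and then prepares a state from their outcomes. If it prepares $\rho^{\otimes n}$ with error at most $1/2$ whenever $\alpha I\preceq\rho\preceq(20/d)I$, then $N\ge cn\min(1/\alpha,d^3)$.*

*Proof.* Let $r=\lfloor d/2\rfloor$, $\gamma=\alpha+d^{-3}$ and $\epsilon=Bd^3\gamma/n$, where $B$ is a large constant chosen below. Taking $C\ge2B$ ensures $\epsilon\le d\gamma/2\le1/2$. Draw $X\in\mathbb R^{r\times r}$ uniformly from the unit Frobenius sphere, and set
$$\rho_X=(1-\alpha d)V_XV_X^\top+\alpha I,\qquad V_X=\begin{pmatrix}\sqrt{(1-\epsilon)/r}\,I_r\\\sqrt\epsilon\,X\end{pmatrix}.$$
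If $d$ is odd, pad $V_X$ with a zero row. Call $X$ *good* if $\|X\|\le3/\sqrt r$. This has probability at least $0.995$, and it implies $\rho_X\preceq(20/d)I$.

*A test for each state.* For $i,j\le r$, let $a_{ij}=J(e_je_{r+i}^\dagger)$. Its mean in $\rho_X^{\otimes n}$ is $\nu X_{ij}$, where $\nu=n(1-\alpha d)\sqrt{\epsilon(1-\epsilon)/r}$. Define
$$T_X=\sum_{i,j}(a_{ij}-\nu X_{ij})^\dagger(a_{ij}-\nu X_{ij}).$$
By independence of the copies,
$$\operatorname{tr}(T_X\rho_X^{\otimes n})\le nr\sum_{i\le r}(\rho_X)_{r+i,r+i}\le nr(\epsilon+\alpha r)\le nd^2\gamma.$$
Let $\Pi_X$ project onto the eigenvalues of $T_X$ that are at most $\ell=100nd^2\gamma$. Then $\operatorname{tr}(\Pi_X\rho_X^{\otimes n})\ge0.99$.

*Distant tests are nearly orthogonal.* Let $X,X'$ be good, with $\|X-X'\|_F\ge1$. Put
$$u=\frac{X-X'}{\|X-X'\|_F},\qquad a=\sum_{i,j}u_{ij}a_{ij},\qquad s=\nu\langle u,X\rangle,\qquad s'=\nu\langle u,X'\rangle.$$
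Then $s-s'\ge\nu$. Also $[a,a^\dagger]\preceq n\|u\|^2I\preceq(36n/r)I\preceq2\ell I$.

Take unit vectors $\psi$ and $\psi'$ in the ranges of $\Pi_X$ and $\Pi_{X'}$. By Cauchy–Schwarz, $\|(a-s)\psi\|^2\le\ell$ and $\|(a-s')\psi'\|^2\le\ell$. The commutator bound then gives $\|(a-s')^\dagger\psi'\|^2\le3\ell$. Since
$$(s-s')\langle\psi',\psi\rangle=\langle(a-s')^\dagger\psi',\psi\rangle-\langle\psi',(a-s)\psi\rangle,$$
we get $\|\Pi_X\Pi_{X'}\|\le3\sqrt\ell/\nu=O(B^{-1/2})$. Fix $B$ so that this is at most $0.01$.

*The posterior is spread out.* Let $Y$ be the transcript. We bound $I(X;Y)$ through Fisher information, following [ALPC19, KLMR26]. For a POVM element $ww^\dagger$, the function $X\mapsto\sqrt{w^\dagger\rho_Xw}$ is $\sqrt\epsilon\|w\|$-Lipschitz. Also $\sum_w\|w\|^2=d$. So each measurement has Fisher information of trace at most $4\epsilon d$ on the sphere.

The conditional scores have mean zero, so the transcript has Fisher information of trace at most $4N\epsilon d$. The log-Sobolev inequality on this sphere states that $\operatorname{Ent}(f^2)\le O(r^{-2})\,\mathbb E\|\nabla f\|^2$. Applying it to the square root of each transcript probability and summing gives $I(X;Y)=O(N\epsilon/d)$.

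Suppose $N\le cn/\gamma$ for a small enough $c$. Then $I(X;Y)\le10^{-3}r^2$. Let $X'$ be a second, conditionally independent sample from the posterior, so $I(X;X')\le I(X;Y)$. Two independent uniform points on the sphere are within distance $1$ with probability at most $e^{-r^2/8}$. Hence
$$\mathbb P\big[\|X-X'\|_F<1\big]\le\frac{I(X;Y)+\log2}{r^2/8}\le0.01.$$
It follows that $\mathbb E\|\Pi_X\Pi_{X'}\|\le0.03$.

Let $\tau_Y$ be the prepared state, and let $\overline\Pi_Y=\mathbb E[\Pi_X\mid Y]$. Since $\overline\Pi_Y^2=\mathbb E[\Pi_X\Pi_{X'}\mid Y]$,
$$\mathbb E\operatorname{tr}(\Pi_X\tau_Y)\le\mathbb E\|\overline\Pi_Y\|\le\sqrt{0.03}<0.2.$$
So for some good $X$, the test $\Pi_X$ accepts the output with probability below $1/4$, while it accepts $\rho_X^{\otimes n}$ with probability at least $0.99$. The error therefore exceeds $1/2$. ∎

### 7.2 Few Copies

**Proposition 7.2.** *Let $d\ge2$ and $n\le d^2$. Suppose one can measure $\rho^{\otimes N}$ coherently and prepare $\rho^{\otimes n}$ from the outcome, with error at most $0.1$, whenever the spectrum of $\rho$ lies in $[\frac1{2d},\frac3{2d}]$. Then $N=\Omega(d\sqrt n)$. In particular, $N=O(n)$ requires $n=\Omega(d^2)$.*

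*Proof.* Let $U$ be a random rotation of the vector with $\lfloor d/2\rfloor$ entries $1$, as many entries $-1$, and one zero if $d$ is odd. Let $\rho=(I+U/2)/d$, so that $\operatorname{tr}(U\rho)\ge1/3$. By Holevo's bound, the outcome $Y$ satisfies $I(U;Y)\le N$.

The Young diagram of $\rho^{\otimes n}$ has $\mathbb E\lambda_1\le n\|\rho\|+O(\sqrt n)$ [OW16], which is $O(\sqrt n)$ here. So for a large constant $B$, the projection $Q$ onto $\lambda_1\le B\sqrt n$ accepts $\rho^{\otimes n}$ with probability at least $0.99$. It commutes with every $J(A)$. The observable $QJ(U)/n$ has norm at most one, and mean at least $1/3-0.01$ in $\rho^{\otimes n}$. Its average in the prepared state $\tau_Y$ is therefore at least $0.1$.

Define $A_Y$ by $\operatorname{tr}(A_YA)=\operatorname{tr}(\tau_YQJ(A))/n$ for all $A$. Then $A_Y\succeq0$ and $\operatorname{tr}A_Y\le1$. For a unit vector $v$, the operator $J(vv^\dagger)$ is at most $\lambda_1$ on the $\lambda$ block. Thus $\|A_Y\|_F^2\le\|A_Y\|\le B/\sqrt n$.

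For fixed Hermitian $A$, the variable $\operatorname{tr}(AU)$ is centered and subgaussian with variance proxy $O(\|A\|_F^2/d)$, by concentration on the unitary group [AGZ10, Ch. 4]. The Donsker–Varadhan inequality now gives
$$0.1\le\mathbb E\operatorname{tr}(A_YU)=O\Big(\sqrt{I(U;Y)/(d\sqrt n)}\Big).$$
Since $I(U;Y)\le N$, the claim follows. ∎

## 8 Conclusion

For well-conditioned states and $n\gtrsim d^2$, three resources are interchangeable up to constant factors: $n$ copies of $\rho$, the outcomes of $nd$ single-copy design measurements, and the matrix $\rho+G/\sqrt{nd}$. We also determined how the cost of rebuilding copies from incoherent measurements grows as the smallest eigenvalue shrinks.

Two questions remain open. When the spectrum is far from flat, the two classical models in Theorem 4.1 differ. We expect the quantum Gaussian model of [KG09] to close this gap locally, up to a factor $1+\eta$ in the sample size, as soon as $n\lambda_{\min}(\rho)\gg d$. We also do not know whether the bound $d\sqrt n$ in Proposition 7.2 is attained for $n\ll d^2$.
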